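\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\op}{\mathrm{op}}

\title{Minimax Rates for Factor Augmented SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factor-augmented stochastic gradient descent (FSGD), introduced by Li, Han and Yu, trains a model on latent factors that Oja's algorithm extracts from the same data stream. After $t$ steps in dimension $d$, their main theorem bounds the error at best by $d^{-1/2}+t^{-1/3}$. We show that, when the optional Procrustes alignment in their algorithm is switched on, the error after $n$ samples is of order $d^{-(1+\nu)/2}+n^{-1/2}$. Here $\nu=0$ under their conditions on the loss, and $\nu=1$ for smooth losses such as least squares. This rate is minimax optimal for every $\nu\in[0,1]$. The alignment is essential: without it, no deterministic schedule of step sizes in $[0,1]$ and no averaging of the iterates beats $n^{-1/3}$ on a simple quadratic problem. Our bound holds for all time horizons and extends to unbounded data, weak factors and an overestimated number of factors. We also prove that averaged FSGD is asymptotically normal, with the covariance that would be obtained if the factors were observed.
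\end{abstract}

\section{Introduction}

High-dimensional predictors are often driven by a few latent factors. When the data arrive as a stream, one would like to learn the factors and fit a model on them in the same pass. Li, Han and Yu \cite{LHY} proposed \textbf{Factor-Augmented SGD (FSGD)} for this purpose. Each mini-batch is projected on the current estimate of the principal subspace, the projected data drive an SGD step, and the subspace is then refreshed by Oja's rule.

For dimension $d$, batch size $m$ and step sizes of order $t^{-\gamma}$ with $\gamma<1$, their main result \cite[Theorem 3.6 and Remark 3.7]{LHY} bounds the moments of the parameter error, up to logarithms, by
\begin{equation}\label{eq:old}
d^{-1/2}+m^{-1/2}t^{-\gamma/2}+t^{-1/2}+t^{-(1-\gamma)}.
\end{equation}
Only the second term would be present if the factors were observed. The first comes from idiosyncratic noise and the third from the subspace error. The fourth arises because the estimated basis rotates, so that SGD follows a moving minimizer. The best choice $\gamma=2/3$ gives $d^{-1/2}+t^{-1/3}$. This leaves the following question.

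\medskip
{\it How much accuracy must be lost when the factors are learned from the stream, and does FSGD lose more than that?}
\medskip

Our contributions are as follows, with $n=mt$ the number of samples.

\begin{enumerate}[leftmargin=*]
\item \textbf{A faster rate.} For FSGD with Procrustes alignment, Theorem~\ref{thm:main} removes the fourth term of \eqref{eq:old}, replaces the third by $1/n$ plus a transient, and allows $\gamma=1$. It also lowers the first term to $d^{-(1+\nu)/2}$, where $\nu\in[0,1]$ measures smoothness in the factor input. For smooth losses the rate is $d^{-1}+n^{-1/2}$. The key step is Proposition~\ref{prop:frame}: the rotation of the aligned basis converges, at the \emph{square} of the rate of the subspace.

\item \textbf{Weaker conditions.} We need neither almost surely bounded data nor a horizon polynomial in $d$. The factors may be weak, and the working rank may exceed the true rank. Rank misspecification was left open in \cite[Section 6]{LHY}.

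\item \textbf{Oracle limit law.} Averaged FSGD has the same limiting distribution as empirical risk minimization on the true factors (Theorem~\ref{thm:clt}). For strong factors and smooth losses this holds when $\sqrt n/d\to0$.

\item \textbf{Two lower bounds.} No estimator, streaming or not, improves on $d^{-(1+\nu)/2}+n^{-1/2}$ (Theorem~\ref{thm:minimax}). Without alignment, the exponent $1/3$ cannot be improved by tuning or averaging (Theorem~\ref{thm:qr}). Thus a step that is optional in \cite{LHY} determines the rate.
\end{enumerate}

\subsection{Related Works}

\paragraph{SGD with estimated inputs.} The algorithm, its alignment step and the rotated target are due to \cite{LHY}, which is the closest work and, to our knowledge, the only previous analysis of FSGD. Its Corollary 3.9 avoids the drift term by freezing the subspace at a time tied to the horizon. That variant keeps the $d^{-1/2}$ term and requires $\gamma<1$. The $\ell^s$ framework is from \cite{LLSW}, and our averaging argument follows \cite{PJ}. Yu et al.\ \cite{YMLH} show that nuisance errors affect SGD only at second order under Neyman orthogonality. Our bias bound is in that spirit, but here the target itself depends on the estimated basis. The trade-off between lag and variance behind Theorem~\ref{thm:qr} is familiar from optimization with drifting targets \cite{BGZ}.

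\paragraph{Online PCA.} Rates for the subspace computed by Oja's algorithm \cite{Oja} are known; see \cite{AL,HNW} and the recent papers \cite{XL,PRS}. We claim no new subspace rate. Our Lemma~\ref{lem:oja} uses the tangent matrix and the good events of \cite{HNW}, together with the observation, used in \cite{AL}, that a run of larger rank contains a run of smaller rank. Procrustes rotations appear in \cite{XL} to compare the final iterate with the truth, and in \cite{PRS} to average iterates. Geometrically, an aligned update is a horizontal step in the sense of \cite{EAS}. What we need, and prove, is a bound on the total rotation accumulated by these random steps.

\paragraph{Factor models.} For offline linear regression on principal components, the condition $\sqrt n/d\to0$ is due to Bai and Ng \cite{BN06}, and the bias of order $1/d$ was studied in \cite{GP}. Offline theory also exists for extremum estimators \cite{BN08}, weak loadings \cite{BN23} and overestimated rank \cite{LTWX}. Those procedures store the sample, and no basis moves during the fit.

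\paragraph{Notation.} We write $|v|_s$ for the $\ell^s$ norm, $v^{\odot j}$ for the entrywise power, and $\be_j$ for a coordinate vector. The set of $a\times b$ matrices with orthonormal columns is $\OO_{a,b}$, and $\sigma_j(\cdot)$ is the $j$th singular value. For a random scalar, $\|\cdot\|_q$ is the $L^q$ norm. For a random vector, $\|v\|_{s,q}:=\||v|_s\|_q$, and for a random matrix, $\|A\|_q:=\|\|A\|_F\|_q$. The sub-Gaussian norm of a random vector is the largest sub-Gaussian norm of its unit projections. Constants $C,c>0$ may depend on $k,r,q,s,\nu,\alpha,\gamma,c_\eta,t_0$ and on the constants in the assumptions. They do not otherwise depend on $d,\lambda,p,m,\beta$ or $t$.

\section{Factor Augmented SGD}

\subsection{Factor Augmented Regression Model}\label{sec:model}

We observe independent copies of $(x,y)$, where
\[
x=Bf+u\in\R^d,\qquad f\in\R^k,\qquad k<d,
\]
and $u$ is independent of $(f,y)$. This includes the response model $y=\mathcal M(f)+\varepsilon$ of \cite{LHY}.

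\begin{assumption}\label{as:model}
The vectors $f$ and $u$ are centered, with sub-Gaussian norms at most $K$, and $\Sigma_f:=\operatorname{Cov}(f)\succeq c_fI_k$ with $c_f>0$. The loadings satisfy $B^\top B=\lambda I_k$, where $\lambda_0\le\lambda\le d$ for a constant $\lambda_0\ge\max\{e,2K^2/c_f\}$.
\end{assumption}

The setting of \cite{LHY} is $\lambda=d$. Smaller $\lambda$ means weaker factors. As there, the normalization is known, since it fixes the scale of $f$. Put
\[
\kappa=d/\lambda,\qquad B_0=\lambda^{-1/2}B,\qquad z=\lambda^{-1/2}x,\qquad S=\E zz^\top=B_0\Sigma_fB_0^\top+\lambda^{-1}\operatorname{Cov}(u).
\]
By Weyl's inequality,
\begin{equation}\label{eq:spec}
\sigma_k(S)\ge c_f,\qquad \sigma_{k+1}(S)\le K^2/\lambda,\qquad \sigma_1(S)\le2K^2.
\end{equation}
Thus the gap $\rho:=\sigma_k(S)-\sigma_{k+1}(S)$ lies in $[c_f/2,2K^2]$. Let $V\in\OO_{d,k}$ be the basis of the leading eigenspace of $S$ closest to $B_0$, so that $B_0^\top V$ is symmetric and positive semidefinite.

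The algorithm uses a working rank $r$ with $k\le r\le d$. For $Q\in\OO_{d,r}$, set
\[
\delta(Q)=\|(I-QQ^\top)V\|_{\op},
\]
and let $R(Q)\in\OO_{r,k}$ be the orthonormal polar factor of $Q^\top V$, chosen measurably when it is not unique. For $r=k$ these are the subspace distance and the Procrustes rotation of \cite{LHY}.

\begin{proposition}[Factor Estimation]\label{prop:factor}
Under Assumption~\ref{as:model}, for every $Q\in\OO_{d,r}$,
\[
Q^\top z=R(Q)f+\lambda^{-1/2}Q^\top u+\mathcal Ef,\qquad \|\mathcal E\|_{\op}\le\delta(Q)^2+C/\lambda,
\]
where $\mathcal E=Q^\top B_0-R(Q)$. Moreover, $\|Q^\top V-R(Q)\|_{\op}\le\delta(Q)^2$.
\end{proposition}

The last inequality is standard; see, e.g., \cite{XL}. It shows that the subspace error enters the estimated factors quadratically.

\subsection{Online PCA}\label{sec:oja}

Let $(x_{t,i},y_{t,i})_{i\le m}$ be the $t$th mini-batch and $\hat S_t=m^{-1}\sum_iz_{t,i}z_{t,i}^\top$. Let $\F_t$ be generated by the first $t$ batches. The aligned Oja update is
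\begin{equation}\label{eq:oja}
Q_t'=\mathrm{QR}[(I+a_t\hat S_t)Q_{t-1}],\qquad Q_t=Q_t'O_t,\qquad O_t=\arg\min_{O\in\OO_{r,r}}\|Q_t'O-Q_{t-1}\|_F,
\end{equation}
where $\mathrm{QR}$ denotes Gram--Schmidt orthonormalization. Write $\delta_t=\delta(Q_t)$ and $R_t=R(Q_t)$.

\begin{assumption}\label{as:oja}
The step sizes are $a_t=\alpha/\{\rho(\beta+t)\}$, with $\alpha\ge2$ and $\beta\ge\beta_0\kappa$ for a sufficiently large constant $\beta_0\ge1$. The initial basis is deterministic and satisfies $\delta(Q_0)\le\bar\delta$ for a constant $\bar\delta\in(0,1/2]$.
\end{assumption}

After rescaling $x$ to $z$, this is the form of schedule and warm start used in \cite{LHY}. If $Q_0$ comes from a preliminary run, as in \cite{HNW,XL}, we condition on it. The squared subspace error will be of order
\begin{equation}\label{eq:omega}
\omega_t:=\frac{\kappa}{m(\beta+t)}+\Big(\frac{\beta}{\beta+t}\Big)^{\alpha}.
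\end{equation}

\begin{lemma}[Moment Bound for Oja's Update]\label{lem:oja}
Let $q\ge2$, and suppose Assumptions~\ref{as:model} and~\ref{as:oja} hold. There are decreasing events $G_t\in\F_t$, with intersection $G$, such that $\delta_t^2\le2k\bar\delta^2$ on $G_t$ and
\[
\PP(G^c)\le Ce^{-c\beta/\kappa},\qquad \|\delta_t^2\one_{G_t}\|_q\le C\omega_t\quad(t\ge0).
\]
\end{lemma}

\subsection{Factor Augmented SGD}

Let $l(\theta;v,y)$ be a loss with $\theta\in\R^p$ and $v\in\R^r$, and let $g=\nabla_\theta l$. For $R\in\OO_{r,k}$ define $L(\theta;R)=\E l(\theta;Rf,y)$. We assume that $\nabla L(\theta;R)=\E g(\theta;Rf,y)$. We translate the parameter so that $\theta_0=0$.

\begin{algorithm}[ht]
\caption{FSGD with alignment}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Warm start $Q_0\in\OO_{d,r}$, initial value $\theta_0=0$, step sizes $\eta_t$ and $a_t$
\FOR{$t=1,2,\dots$}
\STATE Receive a mini-batch and set $\hat f_{t,i}=Q_{t-1}^\top z_{t,i}$.
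\STATE Set $\theta_t=\theta_{t-1}-\eta_tm^{-1}\sum_{i=1}^mg(\theta_{t-1};\hat f_{t,i},y_{t,i})$.
\STATE Compute $Q_t$ from the same batch by \eqref{eq:oja}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $r=k$ and $\lambda=d$, Algorithm~\ref{alg} is Stage II of \cite[Algorithm 1]{LHY} with its optional last step performed. The alignment costs $O(dr^2)$ operations, the same order as the QR step.

\section{Convergence of FSGD}\label{sec:conv}

Fix $q\ge2$ and an even integer $s\ge2$, and put $\bar q=\max\{q,s\}-1$. Call a random vector $v\in\R^r$ \emph{admissible} if $v=Af+\lambda^{-1/2}A'u$ for deterministic matrices $A,A'$ of operator norm at most one. Both $Rf$ and $Q^\top z$ are admissible.

\begin{assumption}[Strong Convexity]\label{as:convex}
There is $\mu>0$ such that, for all $R\in\OO_{r,k}$ and all $\theta,\theta'$,
\[
\langle(\theta-\theta')^{\odot(s-1)},\nabla L(\theta;R)-\nabla L(\theta';R)\rangle\ge\mu|\theta-\theta'|_s^s.
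\]
\end{assumption}

\begin{assumption}[Lipschitz Continuity]\label{as:lip}
For all $\theta,\theta'$ and all admissible $v,v'$, we have $\|g(0;v,y)\|_{s,q}\le K$ and
\begin{align}
\|g(\theta;v,y)-g(\theta';v,y)\|_{s,q}&\le L_\theta|\theta-\theta'|_s,\label{eq:lipt}\\
\|g(\theta;v,y)-g(\theta;v',y)\|_{s,q}&\le(L_0+L_1|\theta|_s)\,\|v-v'\|_{2,2q}.\label{eq:lipf}
\end{align}
\end{assumption}

Under these assumptions $\nabla L(\cdot;R)$ has a unique zero, the population minimizer $\theta^*(R)$; see Lemma~\ref{lem:contract}. Following \cite{LHY}, we write $\theta_t^*=\theta^*(R_t)$.

\begin{assumption}[Smoothness of Order $\nu$]\label{as:smooth}
Let $\nu\in[0,1]$. If $\nu=0$, nothing is assumed. If $\nu>0$, then for every $R\in\OO_{r,k}$ and every $\theta$ with $|\theta-\theta^*(R)|_s\le1$, there is a matrix $\mathcal D$ such that
\[
\big|\E g(\theta;Rf+h,y)-\nabla L(\theta;R)-\mathcal Dh\big|_s\le L_0|h|_2^{1+\nu}\qquad\text{for all }h\in\R^r.
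\]
\end{assumption}

\begin{remark}\label{rmk:examples}
For $\nu=0$, we use Assumption~\ref{as:lip} only for inputs of the forms $Rf$ and $Q^\top z$, which are those used in \cite{LHY}. The conditions on the loss in that paper therefore fall under the case $\nu=0$, $L_1=0$. Allowing $L_1>0$ admits least squares, whose gradient is not Lipschitz in $v$ uniformly in $\theta$. For $s=2$, all three assumptions hold with $\nu=1$ for least squares when $r=k$ and $y\in L^{2q}$. They also hold for ridge-penalized least squares and logistic regression for any $r\ge k$. See Appendix~\ref{app:examples}.
\end{remark}

The analysis in \cite{LHY} bounds one step of the minimizer shift by $O(1/t)$, which is not summable. The next result bounds the whole shift after time $t$.

\begin{proposition}[Stability of $\theta^*$ under the Aligned Update]\label{prop:frame}
Suppose Assumptions~\ref{as:model} and~\ref{as:oja} hold. Almost surely on $G$, the matrices $R_t$ converge to some $R_\infty\in\OO_{r,k}$. With $G_\infty:=G$, for all $0\le t<t'\le\infty$,
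\[
\|(R_{t'}-R_t)\one_{G_{t'}}\|_q\le C(\omega_t+\lambda^{-2}).
\]
Under Assumptions~\ref{as:convex} and~\ref{as:lip}, the same bound holds for $\|(\theta^*_{t'}-\theta_t^*)\one_{G_{t'}}\|_{s,q}$.
\end{proposition}

No separation is needed among the leading $k$ eigenvalues, and none is needed at the working rank if $r>k$. Our main result is the following.

\begin{theorem}[Moment Convergence of FSGD]\label{thm:main}
Suppose Assumptions~\ref{as:model}, \ref{as:oja} and \ref{as:convex}--\ref{as:smooth} hold, with $\lambda_0$ a sufficiently large constant. If $L_1>0$, let $\bar\delta$ be a sufficiently small constant; if $L_1=0$, one may take $\bar\delta=1/2$. Let
\[
\eta_t=c_\eta(t_0+t)^{-\gamma},\qquad \gamma\in(0,1],\qquad t_0\ge0,\qquad 0<\eta_1\le\frac{\mu}{9\bar qL_\theta^2},
\]
with $c_\eta\mu>8\alpha$ if $\gamma=1$. Then, for every $t\ge1$,
\begin{equation}\label{eq:main}
\|(\theta_t-\theta^*_{t-1})\one_G\|_{s,q}\le C\bigg[\lambda^{-\frac{1+\nu}2}+m^{-\frac12}t^{-\frac\gamma2}+\frac{d}{\lambda m(\beta+t)}+\Big(\frac\beta{\beta+t}\Big)^\alpha\bigg],
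\end{equation}
where $\PP(G^c)\le Ce^{-c\beta/\kappa}$. The same bound holds with $\theta_t^*$ or $\theta_\infty^*$ in place of $\theta^*_{t-1}$. If $L_1=0$, then \eqref{eq:main} holds without the indicator after adding $Ce^{-c\beta/\kappa}$ to the right side.
\end{theorem}

\begin{corollary}[Optimal Rate]\label{cor:rate}
In Theorem~\ref{thm:main}, take $\gamma=1$ and $\beta=C'\kappa\log\lambda$ with $C'$ a large constant. Suppose $t\ge(m\beta^{2\alpha})^{1/(2\alpha-1)}$ and $n=mt\ge\min\{d,\kappa^2\}$. If $L_1=0$, then
\[
\|\theta_t-\theta^*_{t-1}\|_{s,q}\le C\big(\lambda^{-(1+\nu)/2}+n^{-1/2}\big).
\]
If $L_1>0$, the same bound holds for the output $\theta_t\one\{|\theta_t|_s\le2K/\mu\}$.
\end{corollary}

\begin{remark}
In the setting of \cite{LHY} we have $\kappa=1$, so the condition on $n$ is empty. For their value $\alpha=8$, the burn-in is of order $m^{1/15}(\log d)^{16/15}$ steps. The table compares the resulting bounds. The first two rows omit logarithmic factors.
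\begin{center}
\begin{tabular}{lll}
\toprule
Result & Setting & Error bound\\
\midrule
\cite[Theorem 3.6]{LHY} & $\gamma=2/3$ & $d^{-1/2}+t^{-1/3}$\\
\cite[Corollary 3.9]{LHY} & frozen subspace, $\gamma<1$, $m\lesssim t^{1-\gamma}$ & $d^{-1/2}+m^{-1/2}t^{-\gamma/2}$\\
Corollary~\ref{cor:rate} & $\nu=0$ & $d^{-1/2}+(mt)^{-1/2}$\\
Corollary~\ref{cor:rate} & $\nu=1$ & $d^{-1}+(mt)^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}
\end{remark}

Since subspace learning contributes only second-order terms, it also disappears from the limit law. Let $\Gamma(R)=\operatorname{Cov}(g(\theta^*(R);Rf,y))$ and $\bar\theta_T=T^{-1}\sum_{t=0}^{T-1}\theta_t$.

\begin{theorem}[Oracle Asymptotic Normality]\label{thm:clt}
Consider a sequence of models indexed by $T\to\infty$ that satisfy the conditions of Theorem~\ref{thm:main} with fixed constants, fixed $m$ and $p$, $s=2$, $q>2$ and $\gamma\in(1/2,1)$. Suppose that the Hessian $\mathcal H(R)$ of $L(\cdot;R)$ at $\theta^*(R)$ exists and that, for all $R$ and $\theta$,
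\[
\Gamma(R)\succeq cI,\qquad |\nabla L(\theta;R)-\mathcal H(R)(\theta-\theta^*(R))|_2\le C|\theta-\theta^*(R)|_2^2.
\]
If $\kappa\log T\le\beta=o(\sqrt T)$ and $T=o(\lambda^{1+\nu})$, then
\[
\sqrt{mT}\;\Gamma(R_T)^{-1/2}\mathcal H(R_T)(\bar\theta_T-\theta_T^*)\ \xrightarrow{\ d\ }\ \mathcal N(0,I_p).
\]
\end{theorem}

The covariance $\mathcal H^{-1}\Gamma\mathcal H^{-1}$ is the usual sandwich covariance for observed factors, expressed in the coordinates selected by the algorithm.

\section{Lower Bounds}\label{sec:lower}

\subsection{Minimax Optimality}

The next bound allows the estimator to store all the data, to know $B$, and to be compared with the most favorable rotation.

\begin{theorem}[Minimax Lower Bound]\label{thm:minimax}
Fix $r=k$, $s=2$, $q\ge2$ and $\nu\in[0,1]$. There are a loss and a choice of constants, with $L_1=0$, for which the following holds. Fix any $B$ as in Assumption~\ref{as:model}, and let $\mathcal P$ be the class of models with these loadings that satisfy Assumptions~\ref{as:model} and \ref{as:convex}--\ref{as:smooth}. Every estimator $\hat\theta$ based on $n$ observations satisfies
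\[
\sup_{P\in\mathcal P}\E_P\min_{R\in\OO_{k,k}}|\hat\theta-\theta_P^*(R)|_2\ge c\big(\lambda^{-(1+\nu)/2}+n^{-1/2}\big).
\]
For $\nu=1$, the bound also holds for least squares with Gaussian data (where $L_1>0$).
\end{theorem}

Thus Corollary~\ref{cor:rate} is sharp in both terms, and the extra smoothness is needed to go below $d^{-1/2}$. The first term reflects the classical non-identifiability of errors-in-variables models \cite{Rei}.

\subsection{Necessity of Alignment}

Take $k=r=p=2$, $\lambda=d$ and $u=0$. For a constant $\epsilon\in(0,1]$, let
\begin{equation}\label{eq:hard}
f\sim\mathrm{Unif}\{\pm\sqrt{2(1+\epsilon)}\,\be_1,\ \pm\sqrt2\,\be_2\},\qquad y=\frac{\be_1^\top f}{1+\epsilon}+\xi,\qquad l(\theta;v,y)=\tfrac12|\theta-yv|_2^2,
\end{equation}
where $\xi$ is an independent uniform sign. The data are bounded, and our assumptions hold with $s=2$, $\mu=L_\theta=1$, $L_1=0$ and $\nu=1$.

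\begin{theorem}[Cube-Root Barrier without Alignment]\label{thm:qr}
Run Algorithm~\ref{alg} on \eqref{eq:hard} with $Q_t=Q_t'$ and with $a_t$ as in Assumption~\ref{as:oja}. Let $T\ge\beta$ and $m\le T^2$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item There is an initial basis with $\delta(Q_0)=0$ such that, for every deterministic schedule $\eta_t\in[0,1]$ and every convex combination $\hat\theta$ of $\theta_0,\dots,\theta_T$ with deterministic weights,
\[
\|\hat\theta-\theta^*_{T-1}\|_{2,2}\ge c\,(mT)^{-1/3}.
\]
\item There is one initial basis with $\delta(Q_0)=0$, independent of $T$ and $m$, for which the same statement holds with the bound $c\,T^{-2\alpha\epsilon}(mT)^{-1/3}$.
\end{enumerate}
Here $c$ and $\beta_0$ depend only on $\alpha$ and $\epsilon$.
\end{theorem}

In this example the subspace is exact at all times. The loss of accuracy arises only because Gram--Schmidt keeps turning the basis inside that subspace. Since $\epsilon$ can be small, part (ii) shows that the barrier does not rely on a start chosen for a particular horizon.

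\section{Conclusion}

With aligned bases, the error from learning the factor space online is of second order. FSGD then attains the minimax rate, and its average has the oracle limit law. The remaining term $\lambda^{-(1+\nu)/2}$ is unavoidable for any estimator. The cube-root rate is a real feature of the unaligned algorithm, and alignment removes it without changing the order of the computational cost.

\section{Limitations}

Like \cite{LHY}, we assume a warm start and do not count the samples used to obtain it. Unlike that paper, we do not track the dependence of the constants on $k,q,s$. When $r>k$, Assumption~\ref{as:convex} requires curvature in the redundant directions, such as a ridge penalty provides. The case $r<k$ is not treated. For weak factors with $n<\min\{d,\kappa^2\}$, we do not claim that the third term of \eqref{eq:main} is optimal. Finally, Theorem~\ref{thm:minimax} uses correlated idiosyncratic components, which the model of \cite{LHY} permits. It does not address the smaller class with independent coordinates.

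\appendix
\section*{\Large Appendices}

\section{Proofs}

\subsection{Auxiliary Lemmas}

\begin{lemma}[{\cite[Lemma 2]{LLSW}; also \cite[Lemma D.1]{LHY}}]\label{lem:smooth}
For $q\ge2$, an even integer $s\ge2$, and random vectors $w,v$ with finite $q$th moments,
\[
\|w+v\|_{s,q}^2\le\|w\|_{s,q}^2+2\|w\|_{s,q}^{2-q}\,\E\big[|w|_s^{q-s}\langle w^{\odot(s-1)},v\rangle\big]+\bar q\,\|v\|_{s,q}^2.
\]
\end{lemma}

The middle term vanishes if $\E[v\mid w]=0$. Hence, if each $v_i$ is centered given $w,v_1,\dots,v_{i-1}$,
\begin{equation}\label{eq:mart}
\Big\|w+\sum_iv_i\Big\|_{s,q}^2\le\|w\|_{s,q}^2+\bar q\sum_i\|v_i\|_{s,q}^2.
\end{equation}
With $s=2$, this applies to matrices in the Frobenius norm, for any moment order at least two.

\begin{lemma}\label{lem:contract}
Suppose Assumptions~\ref{as:model}, \ref{as:convex} and~\ref{as:lip} hold. For $0<\eta\le\mu/(9\bar qL_\theta^2)$, the map $\theta\mapsto\theta-\eta\nabla L(\theta;R)$ is $(1-0.9\mu\eta)$-Lipschitz in $\ell^s$. Its unique fixed point $\theta^*(R)$ satisfies
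\[
|\theta^*(R)|_s\le K/\mu,\qquad \mu|\theta^*(R)-\theta^*(R')|_s\le|\nabla L(\theta^*(R);R')|_s\le C\|R-R'\|_F.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:smooth}, applied to deterministic vectors, bounds the squared Lipschitz constant by $1-2\mu\eta+\bar q\eta^2L_\theta^2\le(1-0.9\mu\eta)^2$. Assumption~\ref{as:convex} and H\"older's inequality give $\mu|\theta-\theta'|_s\le|\nabla L(\theta;R)-\nabla L(\theta';R)|_s$. In particular $\mu\le L_\theta$, so $\mu\eta\le1/9$. Applying the same inequality to the pairs $(\theta^*(R),0)$ and $(\theta^*(R),\theta^*(R'))$, and using Assumption~\ref{as:lip}, gives the remaining claims.
\end{proof}

Put $\bar\omega_t=\omega_t+\lambda^{-(1+\nu)/2}$. From \eqref{eq:omega}, we have $\omega_t\le2$, $\omega_{t-1}\le C\omega_t$ and $\omega_j\le\omega_t(\beta+t)/(\beta+j)$ for $j\ge t$. Consequently,
\begin{equation}\label{eq:sums}
a_t\kappa/m\le C\omega_t,\qquad \sum_{j>t}a_j\omega_j^b\le C\omega_t^b\quad\text{for }b\in\{\tfrac12,1,2\}.
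\end{equation}

\begin{lemma}\label{lem:rec}
Let $\eta_t$ be as in Theorem~\ref{thm:main}. Let $0<v_t\le C$ satisfy $v_1\ge c$ and $v_{t-1}/v_t\le(t/(t-1))^{2\alpha}$ for $t\ge2$. If $Z_t\ge0$, $Z_0\le C$ and
\[
Z_t\le(1-\mu\eta_t/4)Z_{t-1}+C\eta_tv_t\qquad(1\le t\le T),
\]
then $Z_t\le C'v_t$ for $1\le t\le T$, with $C'$ independent of $T$.
\end{lemma}

\begin{proof}
Since $\lim_tt\mu\eta_t>8\alpha$, there are constants $t_1$ and $c'>0$ such that
\[
(1-\mu\eta_t/4)\,v_{t-1}/v_t\le\exp\{-\mu\eta_t/4+2\alpha/(t-1)\}\le1-c'\eta_t\qquad(t>t_1).
\]
For $t\le t_1$, the number $Z_t$ is bounded above by a constant and $v_t\ge ct_1^{-2\alpha}$. For $t>t_1$, we have $Z_t/v_t\le(1-c'\eta_t)Z_{t-1}/v_{t-1}+C\eta_t$. Induction completes the proof.
\end{proof}

The sequences $\bar\omega_t$ and $m^{-1}t^{-\gamma}+\bar\omega_t^2$ satisfy the conditions on $v_t$. They still do so if a bounded nonnegative number, independent of $t$, is added to $\bar\omega_t$.

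\subsection{Proof of Proposition~\ref{prop:factor} in Section~\ref{sec:model}}

Let $U$ complete $V$ to an orthonormal basis of $\R^d$, and write $S=V\Lambda_1V^\top+U\Lambda_2U^\top$ with $\Lambda_1,\Lambda_2$ symmetric. Since
\[
(I-B_0B_0^\top)V\Lambda_1=(I-B_0B_0^\top)SV=\lambda^{-1}(I-B_0B_0^\top)\operatorname{Cov}(u)V,
\]
\eqref{eq:spec} gives $b:=\|(I-B_0B_0^\top)V\|_{\op}\le K^2/(c_f\lambda)$. The matrix $M=B_0^\top V$ satisfies $0\preceq M\preceq I$ and $M\succeq M^2\succeq(1-b^2)I$. Hence $(B_0-V)^\top(B_0-V)=2(I-M)\preceq2b^2I$.

The $k$ singular values of $Q^\top V$ lie in $[\sqrt{1-\delta(Q)^2},1]$, so $\|Q^\top V-R(Q)\|_{\op}\le\delta(Q)^2$. Writing $\mathcal E=Q^\top(B_0-V)+Q^\top V-R(Q)$ proves the proposition. \qed

\subsection{Proof of Lemma~\ref{lem:oja} in Section~\ref{sec:oja}}

\noindent\textbf{Step 1: A rank-$k$ run inside the span of $Q_t$.}
We construct $N_t=V+UW_t\in\R^{d\times k}$ with columns in the span of $Q_t$. Then $(I-Q_tQ_t^\top)V=-(I-Q_tQ_t^\top)UW_t$, and so $\delta_t\le\|W_t\|_F$.

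Let $P_0=Q_0Q_0^\top$ and $N_0=P_0V(V^\top P_0V)^{-1}$. Then $V^\top N_0=I$ and $I+W_0^\top W_0=(V^\top P_0V)^{-1}$. It follows that $\|W_0\|_F^2\le\frac43k\bar\delta^2$. Let $G_0$ be the whole probability space. On $G_{t-1}$, define $J_t=V^\top\hat S_tN_{t-1}$, $\tilde a_t=a_t\sqrt\kappa$ and
\[
\tau_t=1+\frac1m\sum_{i=1}^m\Big(\kappa^{-1}|z_{t,i}|_2^2+|N_{t-1}^\top z_{t,i}|_2^2+|V^\top z_{t,i}|_2^2+|Q_{t-1}^\top z_{t,i}|_2^2\Big).
\]
We have $\|J_t\|_{\op}\le\tau_t/2$. If $\tilde a_t\tau_t\le1$, then $\|a_tJ_t\|_{\op}\le1/2$, and we set
\[
N_t=(I+a_t\hat S_t)N_{t-1}(I+a_tJ_t)^{-1}.
\]
Its columns lie in the span of $Q_t$, and $V^\top N_t=I$. Define
\[
G_t=G_{t-1}\cap\{\tilde a_t\tau_t\le1\}\cap\{\|W_t\|_F^2\le2k\bar\delta^2\}.
\]

The vector $z$ has sub-Gaussian norm at most $2K$, and $\kappa^{-1}|z|_2^2\le2|f|_2^2+2|u|_2^2/d$. The triangle inequality for the sub-exponential norm therefore gives $\E[e^{c\tau_t}\mid\F_{t-1}]\le C$ on $G_{t-1}$. Also, $\|zz^\top A\|_F=|z|_2|A^\top z|_2$ for any matrix $A$. By Cauchy--Schwarz and \eqref{eq:mart}, on $G_{t-1}$,
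\begin{equation}\label{eq:batch}
\E\big[\|(\hat S_t-S)A\|_F^{4q}\mid\F_{t-1}\big]^{1/(4q)}\le C\sqrt{\kappa/m}\qquad\text{for }A\in\{N_{t-1},Q_{t-1}\}.
\end{equation}

\noindent\textbf{Step 2: The recursion.}
Let $F_t=(U^\top-W_{t-1}V^\top)\hat S_tN_{t-1}$. On $G_{t-1}\cap\{\tilde a_t\tau_t\le1\}$, multiplying the definition of $N_t$ by $U^\top$ gives
\begin{equation}\label{eq:W}
W_t=W_{t-1}+a_tF_t(I+a_tJ_t)^{-1},\qquad \|W_t-W_{t-1}-a_tF_t\|_F\le a_t^2\tau_t\|F_t\|_F.
\end{equation}
On $G_{t-1}$, write $F_t=\bar F_t+\tilde F_t$, where
\[
\bar F_t=\E[F_t\mid\F_{t-1}]=\Lambda_2W_{t-1}-W_{t-1}\Lambda_1.
\]
Both $F_t$ and $\tilde F_t$ have Frobenius norm at most $C\sqrt\kappa\,\tau_t$. The map $W\mapsto W\Lambda_1-\Lambda_2W$ is self-adjoint, with spectrum in $[\rho,2K^2]$. Thus, for large $\beta_0$,
\begin{equation}\label{eq:drift}
\langle W_{t-1},\bar F_t\rangle\le0,\qquad \|W_{t-1}+a_t\bar F_t\|_F\le(1-a_t\rho)\|W_{t-1}\|_F.
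\end{equation}

\noindent\textbf{Step 3: The probability of $G$.}
By \eqref{eq:W} and \eqref{eq:drift}, on $G_{t-1}\cap\{\tilde a_t\tau_t\le1\}$ we have $\|W_t\|_F^2\le\|W_{t-1}\|_F^2+h_t$, where
\[
h_t=\one_{G_{t-1}}\big[2a_t\langle W_{t-1},\tilde F_t\rangle+C\min\{\tilde a_t\tau_t,1\}^2\big].
\]
On $G_{t-1}$, we have $|h_t|\le C\tilde a_t\tau_t$ and $\E[h_t\mid\F_{t-1}]\le C\tilde a_t^2$. The inequality $e^x\le1+x+x^2e^{|x|}$ gives
\[
\E[e^{\psi h_t}\mid\F_{t-1}]\le\exp\{C(\psi+\psi^2)\tilde a_t^2\}\qquad\text{for }0<\psi\le c/\tilde a_1.
\]
Now $\sum_t\tilde a_t^2\le C\kappa/\beta$ and $1/\tilde a_1\ge c\beta/\kappa$. Take $\psi=c'\beta/\kappa$ with $c'$ small. The maximal inequality for nonnegative supermartingales yields
\[
\PP\Big(\sup_t\sum_{j\le t}h_j>\tfrac23k\bar\delta^2\Big)\le\exp\big\{-\tfrac23k\bar\delta^2\psi+C(\psi+\psi^2)\kappa/\beta\big\}\le Ce^{-c\beta/\kappa}.
\]
Moreover,
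\[
\sum_t\PP(G_{t-1},\ \tilde a_t\tau_t>1)\le C\sum_te^{-c/\tilde a_t}\le Ce^{-c/(2\tilde a_1)}\sum_t\tilde a_t^2\le Ce^{-c''\beta/\kappa}.
\]
Outside these exceptional events, induction shows that every $G_t$ holds.

\medskip\noindent\textbf{Step 4: Moments.}
Let $w_t=\|W_t\one_{G_t}\|_{2q}$. By \eqref{eq:W} and \eqref{eq:batch},
\[
w_t\le\|(W_{t-1}+a_t\bar F_t+a_t\tilde F_t)\one_{G_{t-1}}\|_{2q}+Ca_t^2\big(w_{t-1}+\sqrt{\kappa/m}\big).
\]
By \eqref{eq:mart}, \eqref{eq:batch} and \eqref{eq:drift}, the square of the first term is at most $(1-a_t\rho)^2w_{t-1}^2+Ca_t^2\kappa/m$. For large $\beta_0$, it follows that
\[
w_t^2\le(1-2a_t\rho+Ca_t^2)w_{t-1}^2+\frac{Ca_t^2\kappa}m\le\Big(1-\frac\alpha{\beta+t}\Big)w_{t-1}^2+\frac{C\kappa}{m(\beta+t)^2}.
\]
For $x>\alpha\ge2$, we have $(1-\alpha/x)(x-1)^{-\alpha}\le x^{-\alpha}$ and $(1-\alpha/x)(x-1)^{-1}+x^{-2}\le x^{-1}$. Induction with $x=\beta+t$ gives $w_t^2\le C\omega_t$. \qed

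\subsection{Proof of Proposition~\ref{prop:frame} in Section~\ref{sec:conv}}

\noindent\textbf{Step 1: A closed form for the aligned update.}
Write $Q=Q_{t-1}$, $P=QQ^\top$ and $a=a_t$. Define
\[
A=Q^\top\hat S_tQ\succeq0,\qquad E=(I-P)\hat S_tQ,\qquad D=aE(I+aA)^{-1}.
\]
Then $(I+a\hat S_t)Q=(Q+D)(I+aA)$ and $Q^\top D=0$. Therefore $\tilde Q=(Q+D)(I+D^\top D)^{-1/2}$ is an orthonormal basis of the new subspace. The matrix $Q^\top\tilde Q=(I+D^\top D)^{-1/2}$ is positive definite, so $O=I$ is the unique orthogonal maximizer of $\operatorname{tr}(Q^\top\tilde QO)$. Hence
\begin{equation}\label{eq:closed}
Q_t=(Q+D)(I+D^\top D)^{-1/2}.
\end{equation}

\noindent\textbf{Step 2: One increment.}
Let $H_t=Q_t^\top V$ and $V_\perp=(I-P)V$, so that $\|V_\perp\|_{\op}=\delta_{t-1}$. Since $D^\top P=0$, \eqref{eq:closed} gives the identity
\begin{equation}\label{eq:key}
(I+D^\top D)^{1/2}H_t=H_{t-1}+D^\top V_\perp.
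\end{equation}
Thus the term linear in the step is multiplied by the current subspace error. On $G_{t-1}$, we have $\|D\|_F\le a\|E\|_F$ and $\|D-aE\|_F\le a^2\tau_t\|E\|_F$. Using $\sqrt{1+x}-1\le x/2$ in \eqref{eq:key}, we obtain
\begin{equation}\label{eq:H}
\|H_t-H_{t-1}-aE^\top V_\perp\|_F\le a^2\big(\|E\|_F^2+\tau_t\delta_{t-1}\|E\|_F\big).
\end{equation}
The conditional mean of $E$ is
\[
\bar E=(I-P)SQ=V_\perp\Lambda_1V^\top Q+(I-P)U\Lambda_2U^\top Q.
\]
By \eqref{eq:spec}, $\|\bar E\|_F\le C(\delta_{t-1}+\lambda^{-1})$. The moments of $E-\bar E$ are controlled by \eqref{eq:batch}. Write
\[
(H_t-H_{t-1})\one_{G_{t-1}}=M_t+Y_t,\qquad M_t=a(E-\bar E)^\top V_\perp\one_{G_{t-1}}.
\]
The $M_t$ are martingale differences. Lemma~\ref{lem:oja}, \eqref{eq:sums} and \eqref{eq:H} give
\begin{align*}
\|M_t\|_q^2&\le Ca_t^2(\kappa/m)\,\omega_t\le Ca_t\omega_t^2,\\
\|Y_t\|_q&\le Ca_t(\omega_t+\lambda^{-1}\omega_t^{1/2})+Ca_t^2(\omega_t+\lambda^{-2}+\kappa/m)\\
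&\le Ca_t(\omega_t+\lambda^{-1}\omega_t^{1/2})+Ca_t^2\lambda^{-2}.
\end{align*}

\noindent\textbf{Step 3: Summation.}
By \eqref{eq:mart} and \eqref{eq:sums}, the series $\sum_jM_j$ and $\sum_jY_j$ converge in $L^q$ and almost surely. For $t<t'\le\infty$,
\[
\Big\|\sum_{t<j\le t'}(M_j+Y_j)\Big\|_q\le C(\omega_t+\lambda^{-1}\omega_t^{1/2}+\lambda^{-2})\le C(\omega_t+\lambda^{-2}).
\]
In particular, $H_t$ converges to some $H_\infty$ almost surely on $G$, and the sum equals $H_{t'}-H_t$ on $G_{t'}$. Since $\|I-H_t^\top H_t\|_{\op}=\delta_t^2$ and $\delta_t^2\one_G\to0$ in $L^q$, the limit lies in $\OO_{r,k}$. Continuity of the polar factor then gives $R_t\to R_\infty:=H_\infty$ on $G$.

Finally, $\|H_t-R_t\|_{\op}\le\delta_t^2$ by Proposition~\ref{prop:factor}. Lemma~\ref{lem:oja} therefore transfers the bound from $H$ to $R$, and Lemma~\ref{lem:contract} transfers it to $\theta^*$. \qed

\subsection{Proof of Theorem~\ref{thm:main} in Section~\ref{sec:conv}}

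\noindent\textbf{Step 1: The bias of the gradient.}
For deterministic $\theta$ and $Q$, let $R=R(Q)$, $\delta=\delta(Q)$, $e=|\theta-\theta^*(R)|_s$ and
\[
b(\theta,Q)=\E g(\theta;Q^\top z,y)-\nabla L(\theta;R).
\]
We claim that
\begin{equation}\label{eq:bias}
|b(\theta,Q)|_s\le C\big(\delta^2+\lambda^{-(1+\nu)/2}\big)+C_*\big(L_1\delta^2+\lambda^{-1/2}\big)e,
\end{equation}
where $C_*$ does not depend on $\bar\delta,\lambda_0$ or $\beta_0$.

Since $|\theta|_s\le K/\mu+e$, Proposition~\ref{prop:factor} and \eqref{eq:lipf} give $|b|_s\le C(1+L_1e)(\delta^2+\lambda^{-1/2})$. This proves \eqref{eq:bias} if $\nu=0$ or $e>1$.

Otherwise, put $h=\lambda^{-1/2}Q^\top u$. By Proposition~\ref{prop:factor} and \eqref{eq:lipf}, replacing $Q^\top z$ by $Rf+h$ changes the mean gradient by at most $C(\delta^2+\lambda^{-1})$. The vector $h$ is centered and independent of $(f,y)$. Applying Assumption~\ref{as:smooth} conditionally on $h$, and then averaging, gives
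\[
|\E g(\theta;Rf+h,y)-\nabla L(\theta;R)|_s\le L_0\E|h|_2^{1+\nu}\le C\lambda^{-(1+\nu)/2}.
\]
This proves the claim. Choose $\lambda_0$ and $\bar\delta$ so that
\begin{equation}\label{eq:small}
C_*\big(2kL_1\bar\delta^2+\lambda_0^{-1/2}\big)\le\mu/10.
\end{equation}
When $L_1=0$, this places no restriction on $\bar\delta$.

\medskip\noindent\textbf{Step 2: A noiseless comparison sequence.}
Let $\Phi_t(\theta)=\theta-\eta_t\nabla L(\theta;R_{t-1})$, $\vartheta_0=0$ and $\vartheta_t=\Phi_t(\vartheta_{t-1})$. Fix $t\ge1$. For $1\le j\le t$, Lemma~\ref{lem:contract} gives
\[
|\vartheta_j-\theta_t^*|_s\le(1-0.9\mu\eta_j)|\vartheta_{j-1}-\theta_t^*|_s+C\eta_j\|R_{j-1}-R_t\|_F.
\]
This inequality holds pathwise, so it does not matter that $\theta_t^*$ depends on data after time $j$. Multiply it by $\one_{G_t}$ and take $L^q$ norms. Proposition~\ref{prop:frame} bounds the last term by $C\eta_j\bar\omega_j$. Lemma~\ref{lem:rec} then gives
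\begin{equation}\label{eq:compare}
\|(\vartheta_t-\theta_t^*)\one_{G_t}\|_{s,q}\le C\bar\omega_t.
\end{equation}
The same bound holds at $t=0$, because $\bar\omega_0\ge1$.

\medskip\noindent\textbf{Step 3: The stochastic recursion.}
Put $b_t=b(\theta_{t-1},Q_{t-1})$. Let $\zeta_{t,i}$ be $g(\theta_{t-1};\hat f_{t,i},y_{t,i})$ minus its conditional mean given $\F_{t-1}$, and let $\zeta_t=m^{-1}\sum_i\zeta_{t,i}$. Then
\begin{equation}\label{eq:split}
\theta_t-\vartheta_t=\big[\Phi_t(\theta_{t-1})-\Phi_t(\vartheta_{t-1})-\eta_tb_t\big]-\eta_t\zeta_t.
\end{equation}
Set $X_t=\|(\theta_t-\vartheta_t)\one_{G_t}\|_{s,q}$. By \eqref{eq:compare},
\[
\|(\theta_{t-1}-\theta^*_{t-1})\one_{G_{t-1}}\|_{s,q}\le X_{t-1}+C\bar\omega_t.
\]
Combining this with \eqref{eq:bias}, \eqref{eq:small}, Lemma~\ref{lem:oja} and Assumption~\ref{as:lip} gives
\begin{equation}\label{eq:bz}
\|b_t\one_{G_{t-1}}\|_{s,q}\le0.1\mu X_{t-1}+C\bar\omega_t,\qquad \|\zeta_{t,i}\one_{G_{t-1}}\|_{s,q}\le2L_\theta X_{t-1}+C.
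\end{equation}
The bracket in \eqref{eq:split} is $\F_{t-1}$-measurable. Multiply \eqref{eq:split} by $\one_{G_{t-1}}$ and apply \eqref{eq:mart} to the $m$ noise terms. Since $G_t\subset G_{t-1}$,
\[
X_t^2\le\big[(1-0.8\mu\eta_t)X_{t-1}+C\eta_t\bar\omega_t\big]^2+\bar q\,\eta_t^2m^{-1}(2L_\theta X_{t-1}+C)^2.
\]
By convexity of the square, the first term is at most $(1-0.8\mu\eta_t)X_{t-1}^2+C\eta_t\bar\omega_t^2$. For the second, use $(2L_\theta X+C)^2\le4.5L_\theta^2X^2+9C^2$ and $\bar q\eta_tL_\theta^2\le\mu/9$. We obtain
\[
X_t^2\le(1-0.3\mu\eta_t)X_{t-1}^2+C\eta_t\big(\bar\omega_t^2+m^{-1}t^{-\gamma}\big).
\]
Lemma~\ref{lem:rec} and \eqref{eq:compare} now yield
\begin{equation}\label{eq:final}
\|(\theta_t-\theta_t^*)\one_{G_t}\|_{s,q}\le C\pi_t,\qquad \pi_t:=\bar\omega_t+m^{-1/2}t^{-\gamma/2}.
\end{equation}
The quantity $\pi_t$ is the bracket in \eqref{eq:main}. On $G$, Proposition~\ref{prop:frame} lets us replace $\theta_t^*$ by $\theta^*_{t-1}$ or $\theta^*_\infty$.

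\medskip\noindent\textbf{Step 4: Removing the indicator when $L_1=0$.}
Let $\varrho=\PP(G^c)^{1/q}$. Since $\delta_t\le1$ and $\|R_t\|_F=\sqrt k$,
\[
\|\delta_t^2\|_q+\|R_{t'}-R_t\|_q\le C(\bar\omega_t+\varrho)\qquad(t\le t'<\infty).
\]
When $L_1=0$, the coefficient of $e$ in \eqref{eq:bias} is at most $\mu/10$ for every $Q$. These are the only facts about the good events used in Steps 2 and 3. Those steps therefore apply without indicators, with $\bar\omega_t+\varrho$ in place of $\bar\omega_t$. Finally, $\varrho\le Ce^{-c\beta/\kappa}$. \qed

\subsection{Proofs of Corollary~\ref{cor:rate} and Remark~\ref{rmk:examples} in Section~\ref{sec:conv}}\label{app:examples}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The choice of $\beta$ gives $\PP(G^c)^{1/q}\le C/\lambda$. The condition on $t$ gives $(\beta/t)^\alpha\le n^{-1/2}$. The third term of \eqref{eq:main} is at most $\kappa/n$. This is at most $1/\lambda$ if $n\ge d$, and at most $n^{-1/2}$ if $n\ge\kappa^2$. The case $L_1=0$ follows.

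Since $|\theta^*_{t-1}|_s\le K/\mu$, the truncation never increases the error, and the truncated error is at most $3K/\mu$. Apply \eqref{eq:main} on $G$ and this deterministic bound on $G^c$ to obtain the case $L_1>0$.
\end{proof}

\begin{proof}[Verification of the examples in Remark~\ref{rmk:examples}]
Admissible vectors have uniformly bounded moments of every fixed order. For least squares, $g=v(v^\top\theta-y)$, so \eqref{eq:lipt} and the bound at $\theta=0$ hold. Also,
\[
|g(\theta;v,y)-g(\theta;v',y)|_2\le|v-v'|_2\big\{(|v|_2+|v'|_2)|\theta|_2+|y|\big\},
\]
and Cauchy--Schwarz gives \eqref{eq:lipf}. The remainder in Assumption~\ref{as:smooth} is $hh^\top\theta$, with $\theta$ in a bounded set. The Hessian $R\Sigma_fR^\top$ is at least $c_fI$ when $r=k$. A ridge penalty gives strong convexity for any $r$.

For logistic regression with $y\in\{0,1\}$, the unpenalized gradient is $v\{(1+e^{-\theta^\top v})^{-1}-y\}$. It is $(|v|_2^2/4)$-Lipschitz in $\theta$. Its increment from $v$ to $v'$ is at most $|v-v'|_2(1+|v|_2|\theta|_2/4)$. For bounded $\theta$, the gradient and its first two derivatives in $v$ are bounded by $C(1+|v|_2)$. Assumption~\ref{as:smooth} follows from Taylor's theorem when $|h|_2\le1$, and from linear growth when $|h|_2>1$.
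\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt} in Section~\ref{sec:conv}}

The growth conditions give $\PP(G^c)\le CT^{-c}\to0$ and
\begin{equation}\label{eq:negl}
\sum_{t\le T}(\bar\omega_t+\eta_t)\le C\big(\kappa\log T+\beta+T\lambda^{-(1+\nu)/2}+T^{1-\gamma}\big)=o(\sqrt T).
\end{equation}

\noindent\textbf{Step 1: Linearization.}
Let $\Delta_t=\theta_t-\theta_T^*$. By \eqref{eq:final} and Proposition~\ref{prop:frame}, both $\|\Delta_{t-1}\one_G\|_{2,2}$ and $\|\Delta_t\one_G\|_{2,2}$ are at most $C\pi_t$ for $1\le t\le T$. The update can be written as
\[
\eta_t^{-1}(\Delta_{t-1}-\Delta_t)=\mathcal H(R_T)\Delta_{t-1}+\zeta_t+\varrho_t,
\]
where
\[
\varrho_t=b_t+[\nabla L(\theta_{t-1};R_{t-1})-\nabla L(\theta_{t-1};R_T)]+[\nabla L(\theta_{t-1};R_T)-\mathcal H(R_T)\Delta_{t-1}].
\]
Bound the three terms by \eqref{eq:bias}, \eqref{eq:lipf} and the Hessian condition. Using $2xy\le x^2+y^2$ and the boundedness of $\delta_{t-1}$ and $R_{t-1}-R_T$, we get
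\[
|\varrho_t|_2\le C\big(\delta_{t-1}^2+\lambda^{-(1+\nu)/2}+\|R_{t-1}-R_T\|_F+|\Delta_{t-1}|_2^2\big).
\]
Thus $\E[|\varrho_t|_2\one_G]\le C(\bar\omega_t+\eta_t)$. Since $\pi_t$ is nonincreasing, summation by parts gives
\begin{align*}
\E\Big[\Big|\sum_{t\le T}\eta_t^{-1}(\Delta_{t-1}-\Delta_t)\Big|_2\one_G\Big]
&\le C\Big(1+T^\gamma\pi_T+\sum_{t\le T}t^{\gamma-1}\pi_t\Big)\\
&\le C\Big(T^{\gamma/2}+\sum_{t\le T}\bar\omega_t\Big).
\end{align*}
Together with \eqref{eq:negl}, these bounds show that
\begin{equation}\label{eq:lin}
\sqrt T\,\mathcal H(R_T)(\bar\theta_T-\theta_T^*)=-T^{-1/2}\sum_{t\le T}\zeta_t+o_P(1).
\end{equation}

\noindent\textbf{Step 2: The martingale term.}
Let $T_1=\lceil\sqrt T\rceil$. By \eqref{eq:bz} and orthogonality, $\sum_{t\le T_1}\zeta_t\one_{G_{t-1}}=O_P(T^{1/4})$. For $t>T_1$, define
\[
\zeta_t^\circ=\frac1m\sum_{i=1}^mg(\theta^*_{T_1};R_{T_1}f_{t,i},y_{t,i}).
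\]
The vectors $(\zeta_t-\zeta_t^\circ)\one_{G_{t-1}}$ are martingale differences once the latent variables are included in the filtration. By Assumption~\ref{as:lip}, Lemma~\ref{lem:oja}, Propositions~\ref{prop:factor} and~\ref{prop:frame}, and \eqref{eq:final}, their $L^2$ norms are at most $C(\pi_{T_1}+\lambda^{-1/2})$. This tends to zero, because $\kappa\le\beta=o(T_1)$ and $\lambda\to\infty$. We may therefore replace the sum in \eqref{eq:lin} by $\sum_{T_1<t\le T}\zeta_t^\circ$.

Given $\F_{T_1}$, the $\zeta_t^\circ$ are i.i.d.\ and centered, with covariance $\Gamma(R_{T_1})/m$ and uniformly bounded $q$th moments. Lyapunov's theorem applies along every sequence of values of $R_{T_1}$, and hence uniformly in that value. Consequently,
\[
\sqrt{m/T}\;\Gamma(R_{T_1})^{-1/2}\sum_{T_1<t\le T}\zeta_t^\circ\ \xrightarrow{\ d\ }\ \mathcal N(0,I_p).
\]
By Assumption~\ref{as:lip} and Lemma~\ref{lem:contract}, $\Gamma$ is Lipschitz in $R$. By Proposition~\ref{prop:frame}, $R_T-R_{T_1}\to0$ in probability. Slutsky's lemma completes the proof. \qed

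\subsection{Proof of Theorem~\ref{thm:minimax} in Section~\ref{sec:lower}}

In all the models below, $|\theta^*(R)|_2$ does not depend on $R$. The error in the theorem is therefore at least the error of $|\hat\theta|_2$ as an estimator of this number. We use Le Cam's two-point bound. If the number differs by $\Delta$ between two models whose sample laws are within total variation distance $1/2$, then the expected error is at least $\Delta/4$ in one of them.

\medskip\noindent\textbf{Step 1: General $\nu$.}
Let $p=1$, $y=0$ and
\[
l(\theta;v,y)=\tfrac12(\theta-\varphi(v))^2,\qquad \varphi(v)=(1+\nu)\int_0^{|v|_2}\min\{a,1\}^\nu\,da.
\]
The function $\varphi$ is convex, rotation invariant and $2$-Lipschitz. For $\nu>0$, its gradient is the projection on the unit ball followed by $w\mapsto(1+\nu)|w|_2^{\nu-1}w$, so it is $\nu$-H\"older. Assumptions~\ref{as:convex}--\ref{as:smooth} thus hold with $L_1=0$, and $\theta^*(R)=\E\varphi(f)$.

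Let $f$ be zero with probability $1/2$ and otherwise uniform on $\{\pm\be_1,\dots,\pm\be_k\}$. Let $\xi$ be independent and uniform on the same set. Compare the two models with factor and noise
\[
(f,\ B_0\xi)\qquad\text{and}\qquad(f+\lambda^{-1/2}\xi,\ 0).
\]
Both satisfy Assumption~\ref{as:model} with fixed constants, and they produce the same $x$. Given $f$, the mean of $\varphi(f+\lambda^{-1/2}\xi)-\varphi(f)$ is nonnegative by Jensen's inequality. It equals $\lambda^{-(1+\nu)/2}$ when $f=0$. The two targets therefore differ by at least $\frac12\lambda^{-(1+\nu)/2}$.

Next, in the first model, increase $\PP(f\ne0)$ from $1/2$ to $1/2+1/(4\sqrt n)$. The target changes by $1/(4\sqrt n)$. The Kullback--Leibler divergence per observation is at most the Bernoulli chi-square divergence, which is $1/(4n)$. Pinsker's inequality bounds the total variation distance between the sample laws by $1/2$. Combining the two comparisons proves the bound.

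\medskip\noindent\textbf{Step 2: Least squares.}
Let $y=b\,\be_1^\top f+\varepsilon$, where $f,u,\varepsilon$ are independent centered Gaussians. Then $\theta^*(R)=bR\be_1$. Consider the following two models.
\[
\begin{array}{cccc}
\operatorname{Cov}(f)&\operatorname{Cov}(u)&b&\operatorname{Var}(\varepsilon)\\\hline
I_k&I_d+B_0B_0^\top&1&1\\
(1+\lambda^{-1})I_k&I_d&\lambda/(\lambda+1)&2-\lambda/(\lambda+1)
\end{array}
\]
In both, $\operatorname{Cov}(x)=I_d+(\lambda+1)B_0B_0^\top$, $\operatorname{Cov}(x,y)=B\be_1$ and $\operatorname{Var}(y)=2$. The observations have the same law, while the slopes differ by $1/(\lambda+1)$.

Finally, changing $b$ to $1+n^{-1/2}$ in the first model gives a total Kullback--Leibler divergence of $1/2$, and hence a total variation distance of at most $1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:qr} in Section~\ref{sec:lower}}

\noindent\textbf{Step 1: The angle of the basis.}
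Here $V=B_0$, $\Sigma_f=\operatorname{diag}(1+\epsilon,1)$ and $\rho=1$. Let $\mathrm{Rot}(\phi)$ be the planar rotation by $\phi$. Take $Q_0=B_0\mathrm{Rot}(\phi_0)$ with $\phi_0\in(0,\pi/2)$.

Since $f$ lies on the coordinate axes, $\hat S_t=B_0\operatorname{diag}(\hat s_{t,1},\hat s_{t,2})B_0^\top$. The two diagonal entries lie in $[0,4]$ and have means $1+\epsilon$ and $1$. Gram--Schmidt normalizes the first column and preserves orientation. Hence $Q_t=B_0\mathrm{Rot}(\phi_t)$, where $\ell_t=\log\tan\phi_t$ satisfies
\[
\ell_t-\ell_{t-1}=\log(1+a_t\hat s_{t,2})-\log(1+a_t\hat s_{t,1}).
\]
These increments are independent, bounded in absolute value by $4a_t$, and have means $-\epsilon a_t+O(a_t^2)$. In particular, $\operatorname{Var}(\ell_t)\le C$.

Put $\varpi=\exp(-2|\E\ell_{T-1}|)$. The increments do not depend on $\ell_0$, so we can choose $\ell_0$ to make $\varpi=1$. Alternatively, the fixed choice $\ell_0=0$ gives $|\E\ell_{T-1}|\le\alpha\epsilon\log T+C$, and so $\varpi\ge cT^{-2\alpha\epsilon}$. For both parts, it suffices to prove the lower bound $c\varpi(mT)^{-1/3}$.

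\medskip\noindent\textbf{Step 2: The target drifts.}
We have $R_t=\mathrm{Rot}(\phi_t)^\top$ and $\theta_t^*=R_t\E[yf]=R_t\be_1$. The first coordinate of $\theta_t^*$ is $\cos\phi_t=\chi(\ell_t)$, where $\chi(\ell)=(1+e^{2\ell})^{-1/2}$. Direct differentiation gives
\[
\chi'<0,\qquad |\chi''|\le2|\chi'|,\qquad \min\{\chi(\ell),|\chi'(\ell)|\}\ge ce^{-2|\ell|}.
\]
Let $\chi_t=\E\chi(\ell_t)$. For large $\beta_0$, Taylor's theorem yields
\[
\chi_j-\chi_{j-1}\ge(\epsilon a_j-Ca_j^2)\,\E|\chi'(\ell_{j-1})|\ge\tfrac12\epsilon a_j\,\E|\chi'(\ell_{j-1})|\ge0.
\]
For $T/2\le j\le T$, we have $|\E\ell_{j-1}-\E\ell_{T-1}|\le C$ and $a_j\ge\alpha/(2T)$. Chebyshev's inequality then gives $\chi_j-\chi_{j-1}\ge c\varpi/T$ for these $j$, and also $\chi_{T-1}\ge c\varpi$. For $1\le t\le T$, at least half of the indices $t,\dots,T-1$ are at least $T/2$. Therefore
\begin{equation}\label{eq:lag}
\chi_{T-1}-\chi_{t-1}\ge c\varpi\,(T-t)/T.
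\end{equation}

\noindent\textbf{Step 3: Lag and variance.}
The update is $\theta_t=(1-\eta_t)\theta_{t-1}+\eta_tR_{t-1}m^{-1}\sum_iy_{t,i}f_{t,i}$. Hence every estimator in the theorem has the form
\[
\hat\theta=\sum_{t=1}^Tw_tR_{t-1}\frac1m\sum_{i=1}^my_{t,i}f_{t,i},
\]
with deterministic weights $w_t\ge0$ and $w_0:=1-\sum_{t\ge1}w_t\ge0$. Let $N=\sum_{t=0}^Tw_t(T-t)$ be the mean lag. By \eqref{eq:lag},
\[
\E\,\be_1^\top(\theta^*_{T-1}-\hat\theta)=w_0\chi_{T-1}+\sum_{t\ge1}w_t(\chi_{T-1}-\chi_{t-1})\ge c\varpi N/T.
\]
Set $N_*=(T^2/m)^{1/3}\in[1,T]$. If $N\ge N_*/2$, this bias is at least $c\varpi(mT)^{-1/3}$, as required.

Suppose instead that $N<N_*/2$. By Markov's inequality, the indices with $T-t<N_*$ carry weight at least $1/2$. They exclude $t=0$, and there are at most $2N_*$ of them. By Cauchy--Schwarz, $\sum_{t\ge1}w_t^2\ge1/(8N_*)$.

Now condition on all the factors, which determine every $R_t$ and the target. The signs $\xi_{t,i}$ remain independent, and $|f_{t,i}|_2^2\ge2$. Their contribution to the variance gives
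\[
\E|\hat\theta-\theta^*_{T-1}|_2^2\ge\frac2m\sum_{t\ge1}w_t^2\ge\frac1{4mN_*}=\frac14(mT)^{-2/3}.
\]
Since $\varpi\le1$, the proof is complete. \qed

\end{document}
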